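\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{remark}[theorem]{Remark}
}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Two chi-square variables suffice to prove that a random factor model preserves covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard Gaussian vector splits into independent parts along and across any fixed direction.
From this fact we obtain a short proof of the theorem of Tanskanen, Lukkarinen and Vatanen on the accuracy of the random factor model, with the original hypotheses and constants.
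Up to normalization, the model multiplies the sample variance of a centered time-series by $R(R+S)$, where $R$ and $S$ are independent chi-square variables.
The second moment of this product takes one line to compute, and the triangle inequality carries the result from variances to covariances without loss in the constant.
No Wick expansion or counting of pairings is needed.
\end{abstract}

\section{Introduction}

\subsection{Gaussian vectors and a fixed direction}
A standard Gaussian vector looks the same in every orthonormal basis.
When a Gaussian matrix acts on a single time-series, we may therefore take that time-series as one coordinate axis and treat all directions orthogonal to it alike.
A question about the length of the image then becomes a question about a few chi-square variables.
A covariance involves two time-series, but it is a difference of two variances, and each of those involves only one.

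\subsection{Random factors}
\cite{tlv} introduced the random factor model, in which data are represented by factors drawn independently of the data.
Their main result, Theorem A.1 of that paper, gives the mean and variance of each reproduced observation, the mean of the reproduced sample covariance, and a bound on the variance of that covariance.

Most of their work goes into the last bound, which concerns a polynomial of degree eight in Gaussian variables.
They expand the covariance into Wick polynomials of degrees two and four, square the expansion, list the 24 pairings of the quartic part, and sum these over three patterns of indices.
We are not aware of any other proof of the bound.

\subsection{Wishart matrices and random projections}
The model multiplies the data by a Wishart matrix.
The first two moments of such a matrix, which determine the first three items of the theorem, are textbook material (e.g., \citealp{gupta}).
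Higher moments can be expressed as sums over pairings (see, e.g., \citealp{matsumoto,bishop}), but these sums then remain to be evaluated.

The law of a Wishart matrix times one vector is much easier to describe.
It follows from the first step of the Bartlett decomposition, or from the distribution of a partitioned Wishart matrix \citep[Theorem 3.2.10]{muirhead}.
\cite{bmo} and \cite{bmmp} give stochastic representations of such products for singular Wishart matrices.
\cite{mattei} identifies vectors of this form as generalized Laplace vectors.
Our equation (\ref{eq:split}) is the isotropic case of this known representation, and we include its short derivation.

In the random projection literature, reducing the length of one projected vector to chi-square variables is the basis of the elementary proof of the Johnson--Lindenstrauss lemma by \cite{dasgupta}.
Passing from lengths to inner products by polarization is also standard.
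\cite{kane} combine it with the triangle inequality for moments in their analysis of approximate matrix multiplication, and our last step uses the same device.

\subsection{This study}
We show that these classical tools prove the whole theorem in about a page.
The point is that the degree-eight computation is needed only when the two time-series are equal, and that in this case it reduces to the second moment of a single chi-square variable.

Section 2 describes the model and the results, and Section 3 compares the two proofs.
Appendix A contains the theorem and its complete proof, which uses none of the works cited above.

\section{Random factor model}

\subsection{Notations}
A time-series with $d\ge2$ observations is a vector in $\R^d$, with Euclidean norm $|\cdot|$.
Let $H$ be the map that subtracts the mean from a time-series.
It is the orthogonal projection onto the $(d-1)$-dimensional space of \emph{centered} vectors, those with mean zero.
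The sample mean, covariance and variance are
\begin{equation}
 \mu_x=\frac1d\sum_{m=1}^d x_m,\qquad
 C_{x,y}=\frac{Hx\cdot Hy}{d-1},\qquad
 \sigma_x^2=C_{x,x},
\end{equation}
so that $|x|^2=(d-1)\sigma_x^2+d\mu_x^2$.
The data are always fixed.
The symbols $\E$, $\Var$, $\Cov$ (covariance matrix) and $\sd=\sqrt{\Var}$ refer to the randomness of the factors.

\subsection{Definition and covariance preservation}
The $k$ factors are the rows of a $k\times d$ matrix $B$ with independent $N(0,1)$ entries.
The model reproduces a time-series $u$ as $Pu$, where $P=aB^TB$ and $a>0$ is a constant.

Choose $a=[k(k+d)]^{-1/2}$.
For centered $u\ne0$, the proof in the Appendix shows that
\begin{equation}\label{eq:ratio}
 \frac{\sigma_{Pu}^2}{\sigma_u^2}=\frac{R}{k}\cdot\frac{R+S}{k+d},
 \qquad R\sim\chi^2_k\ \text{ and }\ S\sim\chi^2_{d-2}\ \text{ independent}.
\end{equation}
Both fractions on the right concentrate near one when $k$ is large, however long the time-series is.
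This explains why the accuracy can be bounded in terms of the number of factors alone.
For centered $u,v$ and $d\ge4$, the resulting estimate (Corollary \ref{th:coroll}) is
\begin{equation}
 \Prob\bigl[|C_{Pu,Pv}-C_{u,v}|\ge b\bigr]\le\frac{8}{kb^2}\,\sigma_u^2\sigma_v^2,\qquad b>0 .
\end{equation}

\section{Discussion}

\subsection{Comparison of the proofs}
The proof of \cite{tlv} keeps both time-series and all matrix indices until its final estimate.
Ours treats one time-series at a time and never expands in matrix entries.
Subtraction of the sample mean, which creates several additional sums in the Wick expansion, here only removes one degree of freedom from $S$.
The two proofs arrive at the same optimal constant for every $k$ and $d$ (Remark \ref{rem:sharp}).
Since (\ref{eq:ratio}) gives a full distribution, it also yields an exponential error bound (Remark \ref{rem:tail}).

\subsection{Scope of the method}
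The longer computation has two by-products outside the theorem that we do not rederive.
One is the exact variance for non-parallel $u$ and $v$.
The other is a version of the first three items for non-Gaussian entries.
Our argument relies on the Gaussian hypothesis of the theorem from its first step.

\appendix

\section{Accuracy of the random factor model}

The statement below is Theorem A.1 of \cite{tlv}.

\begin{theorem}\label{th:main}
Let $B$ be a $k\times d$ matrix with independent $N(0,1)$ entries, where $k\ge1$ and $d\ge2$.
Let $P=aB^TB$ with $a>0$, and fix $u,v\in\R^d$.
\begin{enumerate}
 \item $\E[(Pu)_m]=aku_m$ for each $m$, and $\E[\mu_{Pu}]=ak\mu_u$.
 \item $\Var((Pu)_m)=a^2k\,(u_m^2+|u|^2)$ for each $m$.
 \item $\E[C_{Pu,Pv}]=a^2k(k+d)\,C_{u,v}+a^2kd\,\mu_u\mu_v$.
 \item $\Var(C_{Pu,Pv})\le 8a^4k(k+d)^2\sigma_u^2\sigma_v^2$, provided that $u,v$ are centered and $d\ge4$.
\end{enumerate}
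\end{theorem}

With the normalization of Section 2 it takes the following form, which is their Corollary A.2.

\begin{corollary}\label{th:coroll}
Assume also that $d\ge4$, that $u,v$ are centered, and that $a=[k(k+d)]^{-1/2}$.
\begin{enumerate}
 \item $\E[(Pu)_m]=\sqrt{k/(k+d)}\,u_m$ for each $m$, and $\E[\mu_{Pu}]=0$.
 \item $\Var((Pu)_m)=(u_m^2+(d-1)\sigma_u^2)/(k+d)$ for each $m$.
 \item $\E[C_{Pu,Pv}]=C_{u,v}$.
 \item $\Prob[|C_{Pu,Pv}-C_{u,v}|\ge b]\le 8\sigma_u^2\sigma_v^2/(kb^2)$ for each $b>0$.
\end{enumerate}
\end{corollary}

\noindent{\it Proof of the Corollary:}\ \
Substituting the value of $a$ and $|u|^2=(d-1)\sigma_u^2$ into the Theorem gives items 1--3 and $\Var(C_{Pu,Pv})\le8\sigma_u^2\sigma_v^2/k$.
Chebyshev's inequality then gives item 4. \hfill$\square$

\medskip

\noindent{\it Proof of the Theorem:}\ \
By homogeneity we may take $a=1$.
We use two elementary facts.
The projections of a standard Gaussian vector onto orthogonal subspaces are independent standard Gaussian vectors in those subspaces.
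The law $\chi^2_j$ of a sum of $j$ independent squared $N(0,1)$ variables has mean $j$, second moment $j(j+2)$, and density $f_j(r)$ proportional to $r^{j/2-1}e^{-r/2}$.

\medskip

\emph{The law of $Pu$.}
Let $|u|=1$, and split each row of $B$ along $u$ and $u^\perp$, so that $B=gu^T+B_\perp$ with $g=Bu$.
Then $g$ is standard Gaussian in $\R^k$, the rows of $B_\perp$ are standard Gaussian in $u^\perp$, and these $k+1$ vectors are independent.
Since $Pu=B^Tg$ and $g\neq0$ almost surely,
\begin{equation}\label{eq:split}
 Pu=R\,u+\sqrt R\,z,\qquad\text{where}\quad R=|g|^2\sim\chi_k^2,\quad z=B_\perp^T\,\frac{g}{|g|}.
\end{equation}
Given $g$, the vector $z$ is a linear combination of the rows of $B_\perp$ whose squared coefficients sum to one.
It is therefore standard Gaussian in $u^\perp$ whatever the value of $g$, and so it is independent of $R$.

\medskip

\emph{Items 1--3.}
As $z$ has mean zero and is independent of $R$, the two terms in (\ref{eq:split}) are uncorrelated.
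Thus $Pu$ has mean $ku$ and covariance matrix $2k\,uu^T+k(I-uu^T)$.
By scaling, every $u\in\R^d$ satisfies
\begin{equation}
 \E[Pu]=ku,\qquad \Cov(Pu)=k\,(|u|^2I+uu^T).
\end{equation}
This proves items 1 and 2. Using $\tr H=d-1$, it also gives
\begin{equation}\label{eq:mean}
 \E[\sigma_{Pu}^2]=\frac{|H\,\E[Pu]|^2+\tr(H\Cov(Pu))}{d-1}
 =k^2\sigma_u^2+k(|u|^2+\sigma_u^2)
 =k(k+d)\sigma_u^2+kd\mu_u^2 .
\end{equation}
The two sides of item 3 are symmetric bilinear forms in $(u,v)$.
They agree for $u=v$ by (\ref{eq:mean}), so they are equal.

\medskip

\emph{Item 4 for $u=v$.}
Write $n=k+d$, and let $u$ be centered with $|u|=1$.
Then $Hu=u$, and $Hz$ is standard Gaussian in the $(d-2)$-dimensional space of centered vectors orthogonal to $u$.
By (\ref{eq:split}) and Pythagoras' theorem,
\begin{equation}\label{eq:product}
 \sigma_{Pu}^2/\sigma_u^2=|HPu|^2=R(R+S),
\end{equation}
where $S=|Hz|^2\sim\chi^2_{d-2}$ is independent of $R$.
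The mean of this product is $kn$, by (\ref{eq:mean}).

For its second moment, note that $r^2f_k(r)=k(k+2)f_{k+4}(r)$, because the two sides are proportional and have the same integral.
Let $R'\sim\chi^2_{k+4}$ be independent of $S$. Then $R'+S\sim\chi^2_{n+2}$, and
\begin{equation}
 \E[R^2(R+S)^2]=k(k+2)\,\E[(R'+S)^2]=k(k+2)(n+2)(n+4).
\end{equation}
Subtracting $(kn)^2$, we find that the variance of (\ref{eq:product}) is
\begin{equation}\label{eq:V}
 V=k\,\bigl[2n^2+(k+2)(6n+8)\bigr].
\end{equation}
If $d\ge4$, then $(k+2)(6n+8)\le(n-2)(6n+8)\le6n^2$, and hence $V\le8kn^2$.

\medskip

\emph{Item 4 in general.}
By scaling, $\sd(\sigma^2_{Pw})=\sqrt V\,\sigma_w^2$ for every centered $w$.
Item 4 is trivial if $u$ or $v$ is zero, and otherwise we may rescale them so that $\sigma_u=\sigma_v=1$.
Since $4C_{Pu,Pv}=\sigma^2_{P(u+v)}-\sigma^2_{P(u-v)}$, the triangle inequality for standard deviations and the parallelogram law give
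\begin{equation}\label{eq:polar}
 \sd(C_{Pu,Pv})\le\frac{\sqrt V}{4}\,\bigl(\sigma_{u+v}^2+\sigma_{u-v}^2\bigr)=\sqrt V .
\end{equation}
Therefore $\Var(C_{Pu,Pv})\le V\le 8k(k+d)^2$, as claimed. \hfill$\square$

\begin{remark}\label{rem:sharp}
For all $d\ge2$ and centered $u,v$, the proof gives $\Var(C_{Pu,Pv})\le a^4V\sigma_u^2\sigma_v^2$, with equality when $u=v$ (for $d=2$, read $S=0$).
Expanding (\ref{eq:V}) gives
\[
 V=2k\,(4k^2+d^2+5dk+10k+6d+8),
\]
which is the constant that \cite{tlv} reach before their final simplification.
The hypothesis $d\ge4$ in item 4 cannot be dropped: for $d=3$ and $k\ge2$ we have $V=k(8n^2+2n-8)>8kn^2$.
\end{remark}

\begin{remark}\label{rem:tail}
\cite{tlv} point out that their Chebyshev estimate may be improvable.
Indeed, under the assumptions of the Corollary and for $0<\vep\le1$,
\begin{equation}\label{eq:tail}
 \Prob\bigl[|C_{Pu,Pv}-C_{u,v}|>\vep\,\sigma_u\sigma_v\bigr]\le8e^{-k\vep^2/128}.
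\end{equation}
To see this, we may assume $k\ge8/\vep$, since otherwise the right side exceeds one.
A variable $Y\sim\chi^2_j$ satisfies $\Prob[|Y-j|\ge tj]\le2e^{-jt^2/8}$ for $0<t<1$ \citep[Chapter 2]{wainwright}.
Apply this with $t=\vep/4$ to $R\sim\chi^2_k$ and to $R+S\sim\chi^2_{n-2}$.
Outside an event of probability at most $4e^{-k\vep^2/128}$, the two fractions on the right of (\ref{eq:ratio}) differ from one by at most $\vep/4$ and $\vep/4+2/n\le\vep/2$, respectively.
Their product then differs from one by at most $\vep$.
Normalizing $\sigma_u=\sigma_v=1$, applying this to $u+v$ and $u-v$, and polarizing as in (\ref{eq:polar}) proves (\ref{eq:tail}).

By a union bound, a number of factors of order $\vep^{-2}\log N$ thus suffices to reproduce all covariances of $N$ centered time-series simultaneously to this accuracy, with high probability.
\end{remark}

\end{document}
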